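# A ONE-DIMENSIONAL PROOF OF THE GLOBAL OPTIMALITY CONDITIONS OF CONE-D.C. PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the global optimality conditions of Yin and Li for the difference of two finite-valued cone-convex functions with values in an order-complete space. The sufficient condition is obtained from one supporting line of a function of one real variable, without conjugate functions, subgradients or a Hahn–Banach theorem. The same proof works under a strictly weaker hypothesis. The local conditions and the duality theorems are then recovered by standard arguments.

**Keywords** ε-directional derivative, Cone-d.c. function, Efficient solution, Optimality condition, Duality theorem.

**2020 MR Subject Classification** 90C26, 90C29, 90C46.

## §1. Introduction

For finite convex functions $f,g$ on $\Re^n$, Hiriart-Urruty [2] proved that $x^0$ minimizes $f-g$ globally if and only if, for each $\varepsilon\ge0$, every ε-subgradient of $g$ at $x^0$ is an ε-subgradient of $f$ there. Yin and Li [1] carried this criterion, together with Toland's duality [3], over to cone-convex functions with values in an order-complete space. We take as their main theorem the resulting pair of global conditions, Theorems 3.3 and 3.4 of [1].

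The necessary condition is immediate, and the work lies in the sufficient one. In [1] it rests on a formula which recovers a cone-convex function from its ε-directional derivatives. That formula is derived from a perspective function, its strong conjugate and a vector biconjugation theorem.

The shortest route known to us in the later literature is the argument of El Maghri [4], written out for efficient solutions in [5, Theorem 2]. It takes a strong (approximate) subgradient of $g$ at a competing point and regards it as an ε-subgradient at $x^0$. This even gives the converse of the necessary condition. But it requires a linear operator which supports $g$ on the whole space. The existence of such operators is a hypothesis in [5], and in the setting of [1] it is supplied by a Hahn–Banach theorem for ordered spaces such as that of [6].

Here we show that the theorem of Yin and Li needs no such operator. To compare $x^0$ with $x^0+v$, it is enough to know the slope of $g$ at $x^0+v$ along the line through the two points, and this slope is a single infimum. We take ε to be the linearization error, as in [4, 5]. This choice, and the picture of an ε-directional derivative as the slope of a tangent, are classical for scalar functions [7, Chapter XI]. Our contribution is to carry out the whole vector argument on that line, which removes both the biconjugation and the extension theorem.

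Section 2 proves the one fact needed about ε-directional derivatives. Section 3 deduces the main theorem. Section 4, which is not used in that proof, recovers the local conditions and the duality theorems of [1].

## §2. ε-Directional Derivative of Cone-Convex Function

As in [1], $D\subset\Re^p$ is a closed pointed convex cone with nonempty interior. We write
$$y\leqq z\ \text{ if } z-y\in D,\qquad y\prec z\ \text{ if } z-y\in D\setminus\{0\}.$$
Since $D$ is pointed, a chain of these relations with at least one $\prec$ gives $\prec$ between its ends. Also as in [1], $(\Re^p,D)$ is *order-complete*: every nonempty set with a lower bound has an infimum.

A function $g:\Re^n\to\Re^p$ is *$D$-convex* if $g(\lambda x+(1-\lambda)y)\leqq\lambda g(x)+(1-\lambda)g(y)$ for all $x,y\in\Re^n$ and $\lambda\in[0,1]$.

**Definition 2.1.** *For a $D$-convex function $g$ and $\varepsilon\in D$, put*
$$g'_\varepsilon(x;v)=\inf_{t>0}\frac{g(x+tv)-g(x)+\varepsilon}{t},\qquad g'(x;v)=g'_0(x;v).$$

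**Lemma 2.1.** *If $g$ is $D$-convex, then $g'(x;v)$ exists in $\Re^p$, and*
$$g(x+tv)-g(x)\geqq t\,g'(x;v),\qquad\forall t\in\Re.\tag{2.1}$$

**Proof.** Let $\varphi(t)=g(x+tv)-g(x)$. For $s,t>0$, convexity gives $0=\varphi(0)\leqq\frac{t}{s+t}\varphi(-s)+\frac{s}{s+t}\varphi(t)$, that is,
$$-\varphi(-s)/s\leqq\varphi(t)/t.$$
So the right side has an infimum $g'(x;v)$ over $t>0$, and this infimum lies between the two sides. This is (2.1). ∎

For $\varepsilon\in D$, the quotients in Definition 2.1 are thus bounded below by $g'(x;v)$, so $g'_\varepsilon(x;v)$ exists. The choice $t=1$ gives
$$g'_\varepsilon(x;v)\leqq g(x+v)-g(x)+\varepsilon.\tag{2.2}$$

**Theorem 2.1.** *Let $g$ be $D$-convex. For all $x,v\in\Re^n$ there is $\varepsilon\in D$ for which (2.2) is an equality.*

**Proof.** Put $a=g'(x+v;v)$ and $\varepsilon=a-g(x+v)+g(x)$. By (2.1) at the point $x+v$,
$$g(x+tv)-g(x)+\varepsilon=g(x+tv)-g(x+v)+a\geqq(t-1)a+a=ta,\qquad\forall t\in\Re.$$
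Taking $t=0$ shows that $\varepsilon\in D$. Dividing by $t>0$ shows that $g'_\varepsilon(x;v)\geqq a=g(x+v)-g(x)+\varepsilon$. ∎

In particular, $g(x+v)-g(x)=\sup_{\varepsilon\in D}\,(g'_\varepsilon(x;v)-\varepsilon)$. This is Theorem 2.4 of [1], with the supremum attained.

## §3. Global Optimality Conditions for Unconstrained Cone-D.C. Programming

Let $f,g:\Re^n\to\Re^p$ be $D$-convex, and consider
$$\text{(P):}\qquad D\text{-}\min\ F(x)=f(x)-g(x),\quad x\in\Re^n.$$
A point $x^0$ is an *efficient solution* of (P) if no $x$ satisfies $F(x)\prec F(x^0)$. It is a *local efficient solution* if no $x$ in some neighbourhood of $x^0$ does so.

**Definition 3.1** (see [1]). *For $\varepsilon\in D$, put*
$$\varepsilon\text{-}\partial_sg(x)=\{T\in\Re^{n\times p}\mid T^Tv\leqq g'_\varepsilon(x;v)\text{ for all }v\},$$
$$\varepsilon\text{-}\tilde\partial f(x)=\{T\in\Re^{n\times p}\mid f(x+v)-f(x)+\varepsilon\prec T^Tv\text{ for no }v\}.$$
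*The prefix is omitted when $\varepsilon=0$.*

The star-difference of two sets is $A\,\underline{*}\,B=\{T\mid T+B\subset A\}$. So the condition $0\in A\,\underline{*}\,B$ used in [1] means $B\subset A$.

**Theorem 3.1** (Necessary Condition; [1, Theorem 3.3]). *If $x^0$ is an efficient solution of* (P)*, then $\varepsilon\text{-}\partial_sg(x^0)\subset\varepsilon\text{-}\tilde\partial f(x^0)$ for every $\varepsilon\in D$.*

**Proof.** We argue as in [1]. If $T$ belongs to the first set but not to the second, then by (2.2) some $v$ satisfies
$$f(x^0+v)-f(x^0)+\varepsilon\prec T^Tv\leqq g(x^0+v)-g(x^0)+\varepsilon.$$
Hence $F(x^0+v)\prec F(x^0)$, a contradiction. ∎

**Theorem 3.2** (Sufficient Condition). *Suppose that*
$$f'_\varepsilon(x^0;v)\prec g'_\varepsilon(x^0;v)\quad\text{holds for no }(\varepsilon,v)\in D\times\Re^n.\tag{3.1}$$
*Then $x^0$ is an efficient solution of* (P)*. In particular, this is so under the hypothesis of* [1, Theorem 3.4]*: for every $v$ there is $z_v\notin D\setminus\{0\}$ such that $g'_\varepsilon(x^0;v)-f'_\varepsilon(x^0;v)\leqq z_v$ for all $\varepsilon\in D$.*

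**Proof.** Suppose that $F(x^0+v)\prec F(x^0)$. Take the ε given by Theorem 2.1 for $g$, $x^0$ and $v$. By (2.2) for $f$,
$$f'_\varepsilon(x^0;v)\leqq f(x^0+v)-f(x^0)+\varepsilon\prec g(x^0+v)-g(x^0)+\varepsilon=g'_\varepsilon(x^0;v).$$
This contradicts (3.1). The last hypothesis implies (3.1), because $0\prec g'_\varepsilon(x^0;v)-f'_\varepsilon(x^0;v)\leqq z_v$ would force $z_v\in D\setminus\{0\}$. ∎

The proof of the main theorem is now complete. It uses neither topology nor finite dimension, and it uses convexity only on lines through $x^0$. A function which is convex only on these lines need not have subgradients at the competing points. An example, with $x^0=0$, is the Euclidean norm of $\Re^2$ with its values doubled on one axis.

When $p=1$, condition (3.1) is also necessary, since at a minimizer each quotient defining $g'_\varepsilon$ is at most the corresponding quotient for $f$. This gives Hiriart-Urruty's criterion in terms of ε-directional derivatives. For $p>1$ it need not be necessary. With $D=\Re^2_+$, $f(x)=(x^2,-x)^T$ and $g=0$, the point $0$ is efficient, although $f'(0;1)=(0,-1)^T\prec g'(0;1)$.

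Condition (3.1) appears in the discussion after Theorem 3.4 of [1], but is not shown there to be sufficient for $p>1$. It is strictly weaker than the hypothesis of that theorem.

**Example.** Let $D=\Re^2_+$, $x^0=0$, and for $x\in\Re$ let
$$f(x)=\begin{pmatrix}|x|\\0\end{pmatrix},\qquad g(x)=\begin{pmatrix}|x|-\ln(1+|x|)\\|x|\end{pmatrix}.$$
Both functions are $D$-convex, and
$$g'_\varepsilon(0;v)-f'_\varepsilon(0;v)=|v|\begin{pmatrix}c(\varepsilon_1)\\1\end{pmatrix},\qquad c(\varepsilon_1)=\inf_{t>0}\frac{\varepsilon_1-\ln(1+t)}{t}.$$
The logarithm is unbounded, so $c(\varepsilon_1)<0$ and (3.1) holds. On the other hand, $\ln(1+t)-\eta t$ is bounded above for each $\eta>0$, so $c(\varepsilon_1)\to0$ as $\varepsilon_1\to\infty$. For $v\neq0$, every upper bound $z_v$ therefore satisfies $0\prec(0,|v|)^T\leqq z_v$. Thus Theorem 3.2 applies, while Theorem 3.4 of [1] does not.

## §4. Local Conditions and Duality of Unconstrained Cone-D.C. Programming

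We include the remaining optimality and duality theorems of [1] for completeness, and claim no novelty for the arguments. Here the existence of strong subgradients is needed. It follows from Lemma 2.1 by the usual Hahn–Banach induction.

By (2.2), and by replacing $v$ with $tv$, we have $T\in\partial_sg(x)$ if and only if $T^Tv\leqq g(x+v)-g(x)$ for all $v$.

**Lemma 4.1.** *If $g:\Re^n\to\Re^p$ is $D$-convex, then $\partial_sg(x)\neq\emptyset$ for every $x$.*

**Proof.** We show by induction on $n$ that a $D$-convex $\varphi$ with $\varphi(0)=0$ has a linear minorant. The case $n=0$ is trivial.

Write points as $(u,t)\in\Re^{n-1}\times\Re$. By Lemma 2.1 there is $a$ with $\varphi(0,t)\geqq ta$ for all $t$. Since
$$\varphi(u,t)+\varphi(-u,0)\geqq2\varphi(0,t/2)\geqq ta,$$
the infimum $\psi(u)=\inf_t(\varphi(u,t)-ta)$ exists, and $\psi(0)=0$. Taking the infimum in the convexity inequality for $\varphi(u,t)-ta$, over each of the two values of $t$ in turn, shows that $\psi$ is $D$-convex. So $\psi$ has a linear minorant $L$, and $L(u)+ta\leqq\varphi(u,t)$. ∎

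Following [1], put $\partial f(x)=\{T\mid f'(x;v)\prec T^Tv\text{ for no }v\}$.

**Theorem 4.1** (Local Conditions; [1, Theorems 3.1 and 3.2]).

i) *If $x^0$ is a local efficient solution of* (P)*, then $\partial_sg(x^0)\subset\tilde\partial f(x^0)$.*

ii) *If $0\in\operatorname{int}[\partial f(x^0)\,\underline{*}\,\partial_sg(x^0)]$, then no $x\ne x^0$ sufficiently near $x^0$ satisfies $F(x)\leqq F(x^0)$.*

**Proof.** i) Suppose that $T\in\partial_sg(x^0)$ and $f(x^0+v)-f(x^0)\prec T^Tv$. By convexity,
$$f(x^0+tv)-f(x^0)\prec T^T(tv)\leqq g(x^0+tv)-g(x^0),\qquad\forall t\in(0,1].$$
This contradicts local efficiency.

ii) The hypothesis gives $\partial_sg(x^0)\subset\operatorname{int}\partial f(x^0)$. Suppose that $0\neq v_i\to0$ and $F(x^0+v_i)\leqq F(x^0)$. Choose $T_i\in\partial_sg(x^0+v_i)$. Then
$$f'(x^0;v_i)\leqq f(x^0+v_i)-f(x^0)\leqq g(x^0+v_i)-g(x^0)\leqq T_i^Tv_i.$$
So $T_i+v_id^T\notin\partial f(x^0)$ for every $d\in D\setminus\{0\}$, however small. Hence $T_i\notin\operatorname{int}\partial f(x^0)$.

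For $\lambda$ in the positive polar cone $D^\circ$, the function $\langle\lambda,g\rangle$ is finite and convex, hence continuous. Since $D$ is closed and pointed, $D^\circ$ spans $\Re^p$. Thus $g$ is continuous, and the inequalities
$$\pm\langle\lambda,T_i^Te\rangle\le\langle\lambda,\,g(x^0+v_i\pm e)-g(x^0+v_i)\rangle,\qquad\lambda\in D^\circ,\ e\in\Re^n,$$
show that $\{T_i\}$ is bounded. A cluster point of $\{T_i\}$ belongs to $\partial_sg(x^0)$, because $g$ is continuous and $D$ is closed. It does not belong to $\operatorname{int}\partial f(x^0)$, a contradiction. ∎

Let Max and Min denote the sets of maximal and minimal elements for $\prec$. Put
$$g_s^*(T)=\sup_x\,(T^Tx-g(x)),\qquad f^*(T)=\operatorname{Max}\{T^Tx-f(x)\mid x\in\Re^n\},$$
where the supremum is $+\infty$ if there is no upper bound. The dual objective is the set $G(T)=g_s^*(T)-f^*(T)$.

**Theorem 4.2** (Duality; [1, Theorems 4.1 and 4.2]). *If $x^0$ is a local efficient solution of* (P)*, then*
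$$F(x^0)\in\operatorname{Min}\bigcup_{T\in\partial_sg(x^0)}G(T).$$
*If $x^0$ is an efficient solution, the union may be taken over all $T\in\Re^{n\times p}$, and every $T\in\partial_sg(x^0)$ is an efficient solution of the dual programming.*

**Proof.** By Lemma 4.1, $\partial_sg(x^0)$ is nonempty. For each $T$ in it, $g_s^*(T)=T^Tx^0-g(x^0)$. Also $T^Tx^0-f(x^0)\in f^*(T)$ by Theorem 4.1 i). Hence $F(x^0)\in G(T)$. No two elements of $f^*(T)$ are related by $\prec$, so the same is true of $G(T)$. This proves the first assertion.

For an arbitrary $T$, every element of $G(T)$ has the form $g_s^*(T)-T^Tx+f(x)$ for some $x$, and is therefore $\geqq F(x)$. If $x^0$ is efficient, no such element is $\prec F(x^0)$. ∎
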